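# Sharp Error Bound for Randomly Biased Monotone Problems and Its Application to Discrete-Time Neural Networks for Linear $L_1$ Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Fixed-step neural networks solve linear $L_1$ estimation problems at a linear rate, but the rate depends on an error-bound constant that can be arbitrarily large. This paper shows that a random bias vector controls this constant for every weight matrix, provided that the equilibrium is bounded. The bias consists of the observations, the right-hand sides of the constraints, and a linear term added to the objective. It is assumed to have a density of finite variation $V$, which allows Gaussian, Laplace, and Cauchy noise. For any monotone problem whose solutions lie in a ball of radius $R$, we prove that the global error-bound constant exceeds $t$ with probability at most $30RV/t$, in every dimension. Put $\kappa=1+90RV/\delta$. With probability at least $1-\delta$, if the network of Xia, Sun, and Zheng has an equilibrium within distance $R$ of a fixed initial state, it reaches accuracy $\epsilon$ in $O(\kappa^2\log(R/\epsilon))$ iterations. An anchored version needs $O(\kappa\log(\kappa R/\epsilon))$. For $N$ neurons with equilibrium in the unit box and independent noise of scale $\sigma\le1$, we have $\kappa=O(N/(\sigma\delta))$. The tail bound and the order $N^2/\sigma^2$ per halving of the error are both attained, and noise in the observations alone is not sufficient. The results are applied to a randomly perturbed $L_1$ image restoration model with arbitrary blur.**

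***Index Terms*— Discrete-time neural network, error bound, image restoration, linear $L_1$ estimation, monotone operator, smoothed analysis.**

## I. Introduction

The least absolute deviation ($L_1$) estimator is a standard tool for data with outliers or heavy-tailed noise. In imaging, such problems are often so large that only matrix-vector products are affordable. Xia, Sun, and Zheng [1] proposed a discrete-time neural network with fixed weights and a fixed step length for this setting. It belongs to the family of projection-contraction methods [2], [3]. They proved global convergence and reported fast performance on degenerate problems and in image restoration, but gave no bound on the number of iterations. The speed of such a network is governed by an *error bound*, which compares the distance to the solution with the size of the current update.

Existing results on error bounds fall into three groups.

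The first group is deterministic. Polyhedral problems always have local error bounds [4], and these give linear convergence of primal-dual methods [5]. The constants depend on submatrices of the data, on the geometry of level sets, or on local regularity [5]–[8]. They are known to be moderate for special classes, such as totally unimodular matrices with small integer data [9]. In general they are unbounded even in a fixed dimension.

The second group is generic. Monotone operators are differentiable almost everywhere [10], so the hypothesis of Rockafellar's linear convergence theorem [11] holds for almost every linear perturbation that leaves the problem solvable; see also [12]. These results give no estimate of the rate.

The third group is probabilistic, following smoothed analysis [13]. Xiong [14] proved polynomial iteration bounds for linear programs with a random matrix and a planted solution. Anagnostides and Sandholm [15] proved polynomial bounds for matrix games in which every payoff has a Gaussian perturbation. Both results need a random matrix. Perturbations that leave the matrix unchanged have been used for the simplex method [16], [17], where the quantity estimated is the number of pivots.

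In image restoration the matrix is a fixed, sparse, and badly conditioned blur, and the randomness is in the data. It is therefore natural to ask whether random vectors alone can make the network fast for every matrix. This paper answers the question as follows.

1. For every monotone problem with solutions in a ball of radius $R$, and every bias density of variation $V$, the error-bound constant exceeds $t$ with probability at most $30RV/t$ (Theorem 1). No polyhedral structure, independence, or moment condition is needed.
2. With a random bias, the network of [1] converges linearly from the first iteration, with high probability. The bound on its rate depends on the normalized matrices only through the size of the equilibrium (Theorem 2). The same theorem covers second-order cone and semidefinite programs.
3. The random bias includes a linear term in the objective. This term can be omitted, at the price of a larger polynomial, for overdetermined problems with random rows (Theorem 3). It cannot be omitted for arbitrary fixed matrices (Example 1).
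4. The tail bound and the resulting dependence on problem size and noise level are sharp (Theorem 4).

Theorem 1 also gives an explicit error bound in the model of [15] (Remark 2). The planted model of [14] is different from ours. As in any smoothed analysis, the rates refer to the problem with the realized random data.

The proof uses several known ideas. Minty's parametrization and the area formula were combined to study monotone maps in [18]. Hopf's maximal inequality was applied to the heat semigroup in [19], and semigroup maximal functions give dimension-free Lipschitz estimates for Sobolev functions in [20]. For gradients of convex functions, related estimates with dimension-dependent constants are classical [21]. The new step is Lemma 1. It shows that one pair of points violating the error bound forces a large Gaussian average of a divergence, with a constant independent of the dimension.

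Section II describes the problem, the networks, and the noise model. Section III proves the error bound, the convergence rates, and their sharpness. Section IV treats image restoration, and Section V concludes.

## II. Linear $L_1$ Estimation Problem and Networks

### A. Problem and Existing Network

Consider

$$
\min\ \|Dx-d\|_1+c^Tx\quad\text{s.t.}\quad Bx=b,\quad Ax\le p,\quad x\in X, \tag{1}
$$

where $X\subset\mathbb R^n$ is a nonempty closed box and $D,B,A$ have $m,l,r$ rows. The problem in [1] has $c=0$. We write $\|\cdot\|$ for the Euclidean and spectral norms. As in [1], the data are scaled so that $\|D\|,\|B\|,\|A\|\le1$.

Let $N=n+m+l+r$, $u=(x,y,z_I,z_{II})\in\mathbb R^N$, and $\Omega=X\times[-1,1]^m\times\mathbb R^l\times\mathbb R^r_+$. Define the weight matrix $M$ and the bias $q$ by

$$
W=\begin{pmatrix}D\\B\\A\end{pmatrix},\qquad M=\begin{pmatrix}0&W^T\\-W&0\end{pmatrix},\qquad q=-(c,d,b,p). \tag{2}
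$$

Then $M^T=-M$ and $\|M\|^2\le3$. The saddle points of the Lagrangian of (1) are the solutions of

$$
q\in Mu+\mathcal N_\Omega(u), \tag{3}
$$

where $\mathcal N_\Omega$ is the normal cone. We call them *equilibria*. Their $x$-components are the optimal solutions of (1).

Let $g_\Omega$ be the projection onto $\Omega$, and put

$$
\bar u=g_\Omega(u-Mu+q),\qquad e(u)=u-\bar u,\qquad F(u)=(I-M)e(u). \tag{4}
$$

The equilibria are the zeros of $F$. In this notation, the network of [1] is

$$
u(k+1)=u(k)-hF(u(k)),\qquad 0<h<\tfrac12. \tag{5}
$$

It converges to an equilibrium whenever one exists [1, Theorem 1].

### B. Anchored Network

We also consider a version that runs in stages. A stage starting at $v(0)$ computes

$$
v(j+1)=\frac{1}{j+2}\,v(0)+\frac{j+1}{j+2}\Big(v(j)-\tfrac12F(v(j))\Big). \tag{6}
$$

It ends at the first $j\ge1$ with $\|F(v(j))\|\le\frac12\|F(v(0))\|$, and the next stage starts at $v(j)$. We write $u(k)$ for the state after $k$ updates in total. This is Halpern's iteration with restarts, a known acceleration device [22], [23]. It needs no knowledge of the error-bound constant.

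### C. Noise Model

The *variation* of a probability density $\rho$ on $\mathbb R^N$ is

$$
V(\rho)=\int\|\nabla\rho(w)\|\,dw,
$$

understood as total variation if $\rho$ is not smooth. It does not increase when a fixed or independent vector is added, or under passage to an orthogonal marginal. The variation of a product of two densities is at most the sum of their variations.

If the coordinates are independent and each has Fisher information at most $\sigma^{-2}$, the Cauchy–Schwarz inequality gives

$$
V(\rho)\le\sqrt N/\sigma. \tag{7}
$$

This covers Gaussian, Laplace, and Cauchy noise of scale at least $\sigma$, and mixtures of them, around arbitrary centers.

## III. Global Linear Convergence With Random Biases

### A. Error Bound for Monotone Problems

We begin with two lemmas about a map $\Phi:\mathbb R^N\to\mathbb R^N$ that satisfies, for some $\eta>0$ and all $w,w'$,

$$
\|\Phi(w)\|\le\eta,\qquad \langle\Phi(w)-\Phi(w'),w-w'\rangle\ge\|\Phi(w)-\Phi(w')\|^2. \tag{8}
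$$

Such a map is 1-Lipschitz, so its Jacobian $\Phi'$ exists almost everywhere. By (8), every complex eigenvalue $\mu$ of $\Phi'$ satisfies

$$
|\mu|^2\le\operatorname{Re}\mu\le1. \tag{9}
$$

Hence $\psi=\operatorname{div}\Phi$ takes values in $[0,N]$. Put $J(w)=w-\Phi(w)$ and define the open set

$$
U=\{w:\ \|\Phi(w')-\Phi(w)\|>\|J(w')-J(w)\|\text{ for some }w'\}.
$$

Let $P_\tau\phi(w)=\mathbb E\,\phi(w+\sqrt\tau\,\xi)$, where $\xi$ is a standard Gaussian vector.

*Lemma 1:* For every $w\in U$ there is $a\in(0,2\eta]$ such that

$$
P_\tau\psi(w)\ge0.08\qquad\text{for all }\tau\in[a^2,4a^2].
$$

*Proof:* Choose $w'$ as in the definition of $U$. Put $\alpha=\Phi(w')-\Phi(w)$ and $a=\|\alpha\|$. Then $0<a\le2\eta$ and $\|w'-w\|<2a$.

For $v\in\mathbb R^N$, let $\beta(v)=\Phi(w+v)-\Phi(w)$. Applying (8) to $w+v$ and $w'$ gives

$$
\langle\beta(v)-\alpha,v\rangle\ge\|\beta(v)-\alpha\|^2+\langle\beta(v)-\alpha,w'-w\rangle\ge-\tfrac14\|w'-w\|^2\ge-a^2.
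$$

Applying it to $w+v$ and $w$ gives $\langle\beta(v),v\rangle\ge0$. Thus

$$
\langle\beta(v),v\rangle\ge\big(\langle\alpha,v\rangle-a^2\big)_+.
$$

Take $v=\sqrt\tau\,\xi$ and $s=a/\sqrt\tau\in[\frac12,1]$. Gaussian integration by parts yields

$$
P_\tau\psi(w)=\frac1\tau\,\mathbb E\langle\beta(v),v\rangle\ge s\,\mathbb E(\xi_1-s)_+\ge s\,\mathbb E\big[(\xi_1-s)\mathbf 1_{\{\xi_1>1\}}\big]\ge s(0.2419-0.1587s).
$$

The last expression is concave in $s$ and exceeds $0.08$ at $s=\frac12$ and at $s=1$. ∎

The next proof uses Hopf's maximal inequality [24] in the following form. Let $\pi$ be a probability measure. Let $S$ be a positive linear operator on $L^1(\pi)$ with $S1\le1$ and $\int S\phi\,d\pi\le\int\phi\,d\pi$ for all $\phi\ge0$. Then, for $\phi\ge0$ and $\theta>0$,

$$
\pi\Big\{\sup_{k\ge1}\frac1k\sum_{j=0}^{k-1}S^j\phi>\theta\Big\}\le\frac1\theta\int\phi\,d\pi. \tag{10}
$$

We use the same letter for a density and its measure.

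*Lemma 2:* Let $Z=\mathbb R^N\setminus U$. If $V(\rho)\le V$, then $\rho(J(Z))\ge1-28\eta V$.

*Proof:* Since $Z$ is closed, $J(Z)$ is a countable union of compact sets. The densities $P_\tau\rho$ are smooth, have variation at most $V$, and tend to $\rho$ in $L^1$ as $\tau\to0$. We may therefore assume that $\rho$ is smooth. Integration by parts gives

$$
\int\psi\,P_\tau\rho=-\int\langle\Phi,\nabla P_\tau\rho\rangle\le\eta V\qquad(\tau\ge0). \tag{11}
$$

We first estimate $\rho(U)$. Put $\lambda=1/(64\eta^2)$ and

$$
\bar\rho=\int_0^\infty\lambda e^{-\lambda\tau}P_\tau\rho\,d\tau.
$$

This is a positive probability density, and $\int\psi\bar\rho\le\eta V$ by (11). For $\Delta>0$ we have $e^{-\lambda\Delta}P_\Delta\bar\rho\le\bar\rho$. Since $P_\Delta$ is symmetric with respect to Lebesgue measure, the operator $S=e^{-\lambda\Delta}P_\Delta$ satisfies the hypotheses of (10) with $\pi=\bar\rho$. Hence the set

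$$
U_\Delta=\Big\{\sup_k\frac1k\sum_{j<k}S^j\psi>\frac1{22}\Big\}
$$

has $\bar\rho(U_\Delta)\le22\eta V$.

Let $w\in U$, take $a$ from Lemma 1, and let $k=\lfloor4a^2/\Delta\rfloor$. As $\Delta\to0$, the fraction of indices $j<k$ with $j\Delta\in[a^2,4a^2]$ tends to $3/4$. For these indices $\lambda j\Delta\le1/4$, so $S^j\psi(w)\ge0.08e^{-1/4}$. Because $\frac34\cdot0.08e^{-1/4}>\frac1{22}$, the point $w$ lies in $U_\Delta$ for all small $\Delta$. Fatou's lemma gives $\bar\rho(U)\le22\eta V$.

Moreover,

$$
\|P_\tau\rho-\rho\|_{L^1}\le\sqrt\tau\int\mathbb E|\langle\nabla\rho,\xi\rangle|\le\sqrt\tau\,V.
$$

Thus $\|\bar\rho-\rho\|_{L^1}\le V/\sqrt\lambda=8\eta V$. The two measures differ on any set by at most half this amount, so

$$
\rho(U)\le26\eta V. \tag{12}
$$

We next pass from $Z$ to $J(Z)$. Let $J_s(w)=w-s\Phi(w)$, which is injective for $0\le s<1$, and let $\omega=|\det J'|$. By (9), each factor $|1-s\mu|$ of $|\det J_s'|$ is nonincreasing in $s\in[0,1]$. Therefore

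$$
|\det J_s'|\ge\omega\ge\prod_\mu(1-\operatorname{Re}\mu)\ge1-\psi. \tag{13}
$$

The area formula for Lipschitz maps [25] now gives

$$
\int|\rho(J(w))-\rho(w)|\,\omega(w)\,dw\le\eta\int_0^1\!\!\int\|\nabla\rho(J_s(w))\|\,|\det J_s'(w)|\,dw\,ds\le\eta V.
$$

By the definition of $U$,

$$
w\in Z\ \text{ and }\ J(w')=J(w)\quad\Longrightarrow\quad w'=w. \tag{14}
$$

In particular, $J$ is injective on $Z$. Using the area formula again, and then (11)–(13), we obtain

$$
\rho(J(Z))=\int_Z(\rho\circ J)\,\omega\ge\int_Z\rho\,\omega-\eta V\ge\rho(Z)-\int\rho\psi-\eta V\ge1-28\eta V.\qquad∎
$$

A set $\Gamma\subset\mathbb R^N\times\mathbb R^N$ is *monotone* if $\langle u-u',q-q'\rangle\ge0$ for all $(u,q),(u',q')\in\Gamma$. We read $(u,q)\in\Gamma$ as saying that $u$ solves the problem with bias $q$. Call $q$ *$t$-unstable* if there are $(u,q),(u',q')\in\Gamma$ with

$$
\|u'-u\|>t\,\|q'-q\|.
$$

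If $q$ has a solution and is not $t$-unstable, then that solution is unique and has an error bound with constant $t$ over all of $\Gamma$.

*Theorem 1:* Let $\Gamma$ be monotone, and suppose that $\|u-o\|\le R$ for all $(u,q)\in\Gamma$, where $o$ is a fixed point and $R>0$. Let $q$ have a density of variation at most $V$. Then, for every $t>0$,

$$
\Pr\{q\text{ is }t\text{-unstable}\}\le\frac{30RV}{t}. \tag{15}
$$

For arbitrary $\Gamma$, outer probability is meant. For the closed sets used below, the event is a countable union of compact sets.

*Proof:* We may assume that $o=0$ and $\Gamma\ne\emptyset$. Extend $\Gamma$ to the graph of a maximal monotone operator. Add to this operator the normal cone of the ball of radius $15R/14$, and call the sum $\mathcal T$. The domain of the first operator meets the interior of the ball, so $\mathcal T$ is maximal monotone [26]. Its graph contains $\Gamma$.

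By Minty's theorem [26], every $w\in\mathbb R^N$ has a unique representation

$$
w=q+u/t,\qquad q\in\mathcal T(u).
$$

Define $\Phi(w)=u/t$, so that $J(w)=q$. Monotonicity of $\mathcal T$ gives (8) with $\eta=15R/(14t)$.

Suppose that $q$ is $t$-unstable, with witnesses $(u,q)$ and $(u',q')$. Then $w=q+u/t$ lies in $U$, as shown by $w'=q'+u'/t$. Since $J(w)=q$, (14) implies $q\notin J(Z)$. By Lemma 2, the complement of $J(Z)$ has probability at most $28\eta V=30RV/t$. ∎

### B. Convergence Rates of the Networks

The next two lemmas are deterministic and follow standard arguments [2], [3], [23]. Part (a) of Lemma 3 links the network to Theorem 1: the update $F(u)$ is a change of bias that makes $\bar u$ an equilibrium.

*Lemma 3:* For all $u,u'$:

(a) $\|e(u)\|\le\|F(u)\|$ and $q+F(u)\in M\bar u+\mathcal N_\Omega(\bar u)$;

(b) $\|\bar u-\bar u'\|\le2\|u-u'\|$;

(c) $\langle F(u)-F(u'),u-u'\rangle\ge\|e(u)-e(u')\|^2\ge\frac14\|F(u)-F(u')\|^2$.

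*Proof:* Since $M$ is skew-symmetric, $\|(I-M)v\|^2=\|v\|^2+\|Mv\|^2$, which lies between $\|v\|^2$ and $4\|v\|^2$. This gives the inequality in (a), part (b), and the second inequality in (c).

By (4), the vector $\nu(u)=e(u)-Mu+q$ belongs to $\mathcal N_\Omega(\bar u)$. Also $M\bar u+\nu(u)=q+F(u)$, which completes (a). Expanding the inner products gives

$$
\langle F(u)-F(u'),u-u'\rangle=\|e(u)-e(u')\|^2+\langle\nu(u)-\nu(u'),\bar u-\bar u'\rangle. \tag{16}
$$

The last term is nonnegative because the normal cone is monotone. ∎

By (c), $F$ is 4-Lipschitz and $u\mapsto u-hF(u)$ is nonexpansive for $0<h\le\frac12$. Hence the equilibria form a convex set, and $\|F(u(k))\|$ is nonincreasing along (5).

*Lemma 4:* Let $u^*$ be an equilibrium and let $\kappa\ge1$. Suppose that

$$
\|u-u^*\|\le\kappa\|F(u)\|\qquad\text{whenever }\|u-u^*\|\le R. \tag{17}
$$

Then $u^*$ is the only equilibrium. If $\|u(0)-u^*\|\le R$, the network (5) satisfies

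$$
\|u(k)-u^*\|^2\le\Big(1-\frac{h(\frac12-h)}{\kappa^2}\Big)^k\|u(0)-u^*\|^2, \tag{18}
$$

and, for $0<\epsilon\le R$, the anchored network satisfies

$$
\|u(k)-u^*\|\le\epsilon\qquad\text{for all }k\ge8\kappa\,\lceil\log_2(4\kappa R/\epsilon)\rceil. \tag{19}
$$

*Proof:* By (17), $u^*$ is an isolated point of the convex set of equilibria, so it is unique. Lemma 3(c) gives

$$
\|u-hF(u)-u^*\|^2\le\|u-u^*\|^2-h(\tfrac12-h)\|F(u)\|^2.
$$

Together with (17), this proves (18). It also shows that the states of a stage of (6) stay within distance $\|v(0)-u^*\|$ of $u^*$.

Lieder [22] proved that Halpern's iteration with weights $1/(j+2)$, for a nonexpansive map $T$ with fixed point $u^*$, satisfies

$$
\|v(j)-Tv(j)\|\le\frac{2\|v(0)-u^*\|}{j+1}.
$$

Taking $Tv=v-\frac12F(v)$ and using (17), we get $\|F(v(j))\|\le4\kappa\|F(v(0))\|/(j+1)$. Each stage therefore has at most $8\kappa$ updates. After $s$ stages, and at all later times, the error is at most $\kappa2^{-s}\|F(u(0))\|\le4\kappa R\,2^{-s}$. This proves (19). ∎

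*Theorem 2:* Fix $M$, $\Omega$, a point $o$, a radius $R>0$, and $\delta\in(0,1)$. Let $q$ have a density of variation at most $V$, and put

$$
\kappa=1+90RV/\delta.
$$

With probability at least $1-\delta$, the following holds. If there is an equilibrium $u^*$ with $\|u^*-o\|\le R$, then it is unique and (17) holds. Consequently, (18) and (19) hold for every initial state within distance $R$ of $u^*$, including $u(0)=o$.

The statement is valid for every nonempty closed convex $\Omega$ and every skew-symmetric $M$ with $\|M\|^2\le3$.

*Proof:* The set

$$
\Gamma=\{(u,q'):\ q'\in Mu+\mathcal N_\Omega(u),\ \|u-o\|\le3R\} \tag{20}
$$

is monotone and does not depend on $q$. Let $t=90RV/\delta$. By Theorem 1, with probability at least $1-\delta$ the bias is not $t$-unstable.

On this event, let $\|u-u^*\|\le R$. By Lemma 3(a) and (b), both $(u^*,q)$ and $(\bar u,q+F(u))$ belong to $\Gamma$. Hence

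$$
\|u-u^*\|\le\|e(u)\|+\|\bar u-u^*\|\le(1+t)\|F(u)\|.
$$

Now apply Lemma 4. No property of $\Omega$ or $M$ other than those listed has been used. ∎

Suppose that the only constraint in (1) is $x\in X\subset[-1,1]^n$. Then an equilibrium always exists, and we may take $o=0$ and $R=\sqrt N$. Under (7), Theorem 2 holds with

$$
\kappa=1+\frac{90N}{\sigma\delta}
$$

for every normalized $D$, whatever its rank or conditioning. With equality or inequality constraints, $R$ must also bound their multipliers.

*Remark 1:* Theorem 1 also applies to other algorithms. Let $\mathcal T$ be maximal monotone and let $P$ be symmetric positive definite. The iteration

$$
q+P(u(k)-u(k+1))\in\mathcal T(u(k+1))
$$

includes the proximal point method [11] and the primal-dual hybrid gradient method [27]. Let $\Gamma$ be the graph of $\mathcal T$ over a fixed ball. Suppose that this ball contains $u^*$ and the iterates, and that $q$ is not $t$-unstable. Monotonicity and stability give, respectively,

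$$
\|u(k+1)-u^*\|_P^2+\|u(k+1)-u(k)\|_P^2\le\|u(k)-u^*\|_P^2,
$$

$$
\|u(k+1)-u^*\|_P\le t\|P\|\,\|u(k+1)-u(k)\|_P.
$$

Thus each iteration divides the squared error by at least $1+(t\|P\|)^{-2}$.

*Remark 2:* In the model of [15], an $m\times n$ matrix game is perturbed by a matrix $G$ with independent centered Gaussian entries of variance $\sigma^2$. Write $G=G'+\alpha\mathbf 1^T+\mathbf 1\beta^T$, where $\alpha$ and $\beta$ are the centered row and column means. The three terms are independent. On the product of the two simplices, the last two terms act as the bias $(-\beta,\alpha)$.

Multiples of $\mathbf 1$ are absorbed by the normal cones. We may therefore complete $\alpha$ and $\beta$ to Gaussian vectors with covariances $\sigma^2I/n$ and $\sigma^2I/m$. Conditionally on $G'$, Theorem 1 applies with $R=\sqrt2$ and $V=\sqrt{2mn}/\sigma$. With probability at least $1-\delta$, the optimality condition of the game thus has a global error bound with constant $60\sqrt{mn}/(\sigma\delta)$.

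We next treat problem (1) exactly as it is posed in [1], without the linear term.

*Theorem 3:* Let $c=0$ and $m>n$, and fix $A$, $B$, $X$, $o$, $R>0$, and $\delta\in(0,1)$. Suppose that the rows $D_1,\dots,D_m$ and the vector $(d,b,p)$ are mutually independent, and that each has a density of variation at most $V$. Put $\theta=\max\{1,RV/\delta\}$.

With probability at least $1-\delta$, the following holds. If $\|D\|\le1$ and there is an equilibrium $u^*$ with $\|u^*-o\|\le R$, then (17) and the conclusions of Lemma 4 hold with $\kappa=9000\,m^{3/2}\theta^2$.

*Proof:* For $1\le i\le m$ and $s=\pm1$, let $\mathcal P_{i,s}$ be the problem obtained by deleting observation $i$ and setting $c=sD_i^T$. Conditionally on the other rows, its weights are fixed and its bias has variation at most $2V$. Apply Theorem 1 to the corresponding set (20), with the $y_i$-coordinate of $o$ deleted and with $t=720m\theta$. By a union bound, with probability at least $1-\delta/2$ none of these $2m$ biases is $t$-unstable.

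Put $\gamma=R/(2\sqrt m\,\theta)$. Given $D$, choose a unit vector $a$ with $D^Ta=0$. The density of $a^Td$ has variation at most $V$, so it is bounded by $V/2$. Hence

$$
\Pr\{|a^Td|\le\gamma\sqrt m\}\le\gamma\sqrt m\,V\le\delta/2.
$$

Assume that neither exceptional event occurs. Then $\|Dx^*-d\|>\gamma\sqrt m$, so $s(D_ix^*-d_i)>\gamma$ for some $i$ and $s$. It follows that $y_i^*=s$, and deleting this coordinate from $u^*$ gives an equilibrium of $\mathcal P_{i,s}$.

First let $\|u-u^*\|\le\gamma/6$. Then $\|\bar u-u^*\|\le\gamma/3$ and $\|F(u)\|\le2\gamma/3$. By Lemma 3(a),

$$
D_i\bar x-d_i+F(u)_{y_i}\in\mathcal N_{[-1,1]}(\bar y_i).
$$

The left side is nonzero and has sign $s$, so $\bar y_i=s$. After deletion of this coordinate, $\bar u$ is therefore an equilibrium of $\mathcal P_{i,s}$ for a bias changed by at most $\|F(u)\|$. As in Theorem 2,

$$
\|u-u^*\|\le(t+1)\|F(u)\|\qquad\text{for }\|u-u^*\|\le\gamma/6. \tag{21}
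$$

In particular, $u^*$ is unique.

Now let $\gamma/6<\|u-u^*\|\le R$. Run (5) from $u$ with $h=\frac14$, and let $u'$ be the first state within distance $\gamma/6$ of $u^*$. Since $\|F\|$ is nonincreasing along the trajectory, (21) gives

$$
\gamma/6-\tfrac14\|F(u)\|\le\|u'-u^*\|\le(t+1)\|F(u)\|.
$$

Therefore

$$
\|u-u^*\|\le R\le6(t+2)(R/\gamma)\|F(u)\|\le9000\,m^{3/2}\theta^2\|F(u)\|.\qquad∎
$$

### C. Sharpness

*Theorem 4:* Let $m=n\ge3$, let the only constraint be $x\in[-1,1]^n$, and let $q$ be centered Gaussian with covariance $\sigma^2I$, where $0<\sigma\le1$. Thus $N=2n$, and we may take $R=\sqrt N$ and $V=\sqrt N/\sigma$.

(a) There is $D$ with $\|D\|=1$ such that, for every $t\ge RV$, the following holds with probability at least $RV/(4t)$. The bias is $t$-unstable for (3), and both networks need more than $t$ iterations from $u(0)=0$ to reach error $\frac12$.

(b) There is $D$ with $\|D\|=1$ such that the following holds with probability at least $1/10$. From some initial states arbitrarily close to $u^*$, the network (5) needs at least $N^2/(24\sigma^2)$ iterations to halve its error, for every $h\in(0,\frac12)$.

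*Proof:* (a) Take $D=\operatorname{diag}(1,0,\dots,0)$. Then $N-2$ neurons are uncoupled, and $u_i^*=\operatorname{sign}q_i$ for each of them. The event $0<|q_i|<1/t$ has probability at least $0.48/(\sigma t)$. It occurs for some uncoupled neuron with probability at least

$$
1-e^{-0.48(N-2)/(\sigma t)}\ge\frac{N}{4\sigma t}.
$$

Replacing both $q_i$ and $u_i^*$ by zero gives another solution of (3), so $q$ is $t$-unstable. For either network, induction gives $|u_i(k)|\le\min\{1,k|q_i|/2\}$. An error of at most $\frac12$ therefore requires $k>t$.

(b) Put $K=n-1$ and $\gamma=\sigma/K$. A *block of size $j$* is the problem with the $j\times j$ matrix $\gamma\mathbf 1\mathbf 1^T$ and Gaussian data $c,d$ as above. By Theorem 2, its equilibrium is almost surely unique for $j\le K$. Call a neuron *saturated* if its component of $u-Mu+q$ has absolute value greater than 1, and *free* if that value is less than 1.

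At an equilibrium, $x_i$ is saturated unless $c_i=-\gamma\mathbf 1^Ty$, and $y_i$ is saturated unless $d_i=\gamma\mathbf 1^Tx$. Almost surely, the entries of $c$ and $d$ are distinct and lie outside $\gamma\mathbb Z$. Hence either all neurons are saturated, or exactly one $x$-neuron and one $y$-neuron are free and the others are saturated. Let $\pi_j$ be the probability of the second case.

We claim that $\max\{\pi_{K-1},\pi_K\}\ge1/10$. Condition on the first $K-1$ entries $c',d'$ of the data. For $(s,s')\in(-1,1)^2$, suppose that the block of size $K-1$ with data $(c'+\gamma s'\mathbf 1,\ d'-\gamma s\mathbf 1)$ has a fully saturated equilibrium $(x',y')$. Then $x=(x',s)$, $y=(y',s')$ is an equilibrium of the block of size $K$, with the last pair free, when

$$
c_K=-\gamma(s'+\mathbf 1^Ty'),\qquad d_K=\gamma(s+\mathbf 1^Tx').
$$

The map $(s,s')\mapsto(c_K,d_K)$ is piecewise affine with absolute Jacobian $\gamma^2$. It is injective, because $\mathbf 1^Tx'$ and $\mathbf 1^Ty'$ are integers of fixed parity. Its image lies in $[-\sigma,\sigma]^2$, where the density of $(c_K,d_K)$ is at least $1/(2\pi e\sigma^2)$.

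The shift of $(c',d')$ has norm at most $\sigma\sqrt{2/K}$. It therefore changes probabilities by at most $1/\sqrt{\pi K}<0.4$. So the expected area of the admissible pairs $(s,s')$ is at least $4(0.6-\pi_{K-1})$. The $K^2$ choices of the free pair are equally likely and almost surely disjoint. Hence

$$
\pi_K\ge\frac{K^2\gamma^2}{2\pi e\sigma^2}\cdot4(0.6-\pi_{K-1})=\frac{2}{\pi e}(0.6-\pi_{K-1}),
$$

which proves the claim.

Choose $j\in\{K-1,K\}$ with $\pi_j\ge1/10$. Let $D$ be block diagonal, consisting of this block, a scalar entry 1, and a scalar entry 0 if needed. Then $\|D\|=1$.

Suppose that the block has a free pair. Start from $u^*$ with the free $x$-neuron displaced by a small $\epsilon>0$. Then $\|e(u(0))\|=\gamma\epsilon$, so $\|F(u(k))\|^2\le2\gamma^2\epsilon^2$ for all $k$. The trajectory stays within $\epsilon$ of $u^*$. Thus every neuron of the block remains saturated or free as at $u^*$, and the other neurons do not move. The last term of (16), with $u'=u^*$, is consequently zero. It follows that

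$$
\|u(k+1)-u^*\|^2\ge\|u(k)-u^*\|^2-2h\|e(u(k))\|^2\ge\|u(k)-u^*\|^2-2\gamma^2\epsilon^2.
$$

Halving the error requires $k\ge3/(8\gamma^2)\ge N^2/(24\sigma^2)$. ∎

Thus (15) is sharp up to an absolute factor. For fixed $h$ and fixed $\delta<1/10$, the order $N^2/\sigma^2$ given by (18) cannot be improved.

*Example 1:* For a fixed matrix, noise in $d$ alone gives no uniform rate. Let $n=1$, $m=2$, $X=[-1,1]$, and $c=0$. Let $D=(D_1,D_2)^T$ be a unit vector with $D_2-D_1=\beta\in(0,1)$. Suppose that $d_1<-1$ and $d_2>1$. For any noise law, this has probability close to 1 when the centers are suitably chosen.

The equilibrium is $(x,y_1,y_2)=(1,1,-1)$. At $u(0)=(0,1,-1)$ we have $\|F(u(0))\|\le2\beta$, so each update of (5) has length at most $\beta$. Halving the error takes at least $1/(2\beta)$ iterations, and $\beta$ can be arbitrarily small.

## IV. Application to Image Restoration

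Let the observed image be $g=Hf_0+\mathbf n$, where $f_0\in[0,1]^n$ is the original image and $H\in\mathbb R^{n\times n}$ is an arbitrary blur matrix. For non-Gaussian noise, a common restoration model [1], [28] is

$$
\min_{f\in[0,1]^n}\ \|Hf-g\|_1+\lambda\|Qf\|_1, \tag{22}
$$

where $Q\in\mathbb R^{s\times n}$ is a regularization operator and $\lambda>0$.

Assume that the entries of $\mathbf n$ are independent and have Fisher information at most $\sigma^{-2}$. An independent vector of outliers with an arbitrary distribution may be added to $\mathbf n$. The image noise then supplies one part of the random bias. We supply the rest by drawing, once, vectors $\xi\in\mathbb R^s$ and $\zeta\in\mathbb R^n$ with independent centered Gaussian entries of variance $\sigma^2$. We then solve

$$
\min_{f\in[0,1]^n}\ \|Hf-g\|_1+\|\lambda Qf-\xi\|_1+\zeta^Tf. \tag{23}
$$

The matrices are unchanged, so sparsity and fast convolution are preserved. Let $\alpha>0$ be the spectral norm of the matrix obtained by stacking $H$ and $\lambda Q$. After division by $\alpha$, (23) is an instance of (1) with $N=2n+s$ neurons.

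*Corollary 1:* Let $0<\delta<1$, $0<\epsilon\le\sqrt N$, and $\kappa=1+90\alpha N/(\sigma\delta)$. With probability at least $1-\delta$, problem (23) has a unique solution $f^*$, and the following hold from the zero initial state.

1. The network (5) with $h=\frac14$ has $\|f(k)-f^*\|\le\epsilon$ for all $k\ge32\kappa^2\ln(\sqrt N/\epsilon)$.
2. The anchored network has $\|f(k)-f^*\|\le\epsilon$ for all $k\ge8\kappa\lceil\log_2(4\kappa\sqrt N/\epsilon)\rceil$.

Moreover, at any solution of (23), the objective of (22) exceeds its minimum by at most $2\|\xi\|_1+\|\zeta\|_1$. The expectation of this quantity is at most $2\sigma N$.

*Proof:* The set $\Omega$ is compact and lies in $[-1,1]^N$, so an equilibrium exists and has norm at most $\sqrt N$. The bias is $-(\zeta,g,\xi)/\alpha$. By (7), its variation is at most $\alpha\sqrt N/\sigma$. Theorem 2 with $o=0$ and $R=\sqrt N$ gives uniqueness and both rates.

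For the last assertion, $\xi$ changes the objective at any image by at most $\|\xi\|_1$. Also $|\zeta^T(f-f')|\le\|\zeta\|_1$ for $f,f'\in[0,1]^n$. Comparing minimizers of (22) and (23) gives the stated bound. ∎

*Remark 3:* The iteration counts do not involve the small singular values of $H$, and (22) may have many solutions. The parameter $\sigma$ may be chosen below the actual noise level. This reduces the change in the objective and increases the iteration bound. Corollary 1 also holds for isotropic total variation: the intervals of the corresponding dual neurons are replaced by unit discs.

## V. Conclusion

This paper has proved a dimension-free tail bound for the error-bound constant of any monotone problem with bounded solutions and a random bias of finite variation. For linear $L_1$ estimation on the unit box, with independent noise of scale $\sigma\le1$ in every bias and a fixed failure probability, the network of [1] needs $O(N^2/\sigma^2)$ iterations per halving of the error for every normalized matrix. This order is attained. Anchoring reduces the bound to $O(N/\sigma)$ iterations per halving of the residual. For an arbitrary fixed matrix, noise in the observations is not sufficient by itself, and a random linear term supplies what is missing.

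## References

[1] Y. Xia, C. Sun, and W. X. Zheng, "Discrete-time neural network for fast solving large linear $L_1$ estimation problems and its application to image restoration," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 23, no. 5, pp. 812–820, 2012.

[2] B. He, "A new method for a class of linear variational inequalities," *Math. Program.*, vol. 66, pp. 137–144, 1994.

[3] M. V. Solodov and P. Tseng, "Modified projection-type methods for monotone variational inequalities," *SIAM J. Control Optim.*, vol. 34, no. 5, pp. 1814–1830, 1996.

[4] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Math. Program. Study*, vol. 14, pp. 206–214, 1981.

[5] D. Applegate, O. Hinder, H. Lu, and M. Lubin, "Faster first-order primal-dual methods for linear programming using restarts and sharpness," *Math. Program.*, vol. 201, pp. 133–184, 2023.

[6] Z. Xiong and R. M. Freund, "Level-set geometry and the theoretical performance of PDHG for conic linear optimization," arXiv:2609.19097, 2026.

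[7] M. Díaz, P. Izquierdo Lehmann, H. Lu, and J. Yang, "Active set identification and rapid convergence for degenerate primal-dual problems," arXiv:2602.10436, 2026.

[8] X. Jiang, "Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming," arXiv:2607.08035, 2026.

[9] O. Hinder, "Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs," *Oper. Res. Lett.*, vol. 57, 2024.

[10] F. Mignot, "Contrôle dans les inéquations variationelles elliptiques," *J. Funct. Anal.*, vol. 22, pp. 130–185, 1976.

[11] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM J. Control Optim.*, vol. 14, no. 5, pp. 877–898, 1976.

[12] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM J. Optim.*, vol. 26, no. 1, pp. 513–534, 2016.

[13] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, no. 3, pp. 385–463, 2004.

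[14] Z. Xiong, "High-probability polynomial-time complexity of restarted PDHG for linear programming," arXiv preprint, 2025.

[15] I. Anagnostides and T. Sandholm, "Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis," in *Proc. NeurIPS*, 2024.

[16] J. A. Kelner and D. A. Spielman, "A randomized polynomial-time simplex algorithm for linear programming," in *Proc. ACM STOC*, 2006, pp. 51–60.

[17] E. Bach, A. E. Black, S. Huiberts, and S. Kafer, "Beyond smoothed analysis: Analyzing the simplex method by the book," arXiv preprint, 2025.

[18] G. Alberti and L. Ambrosio, "A geometrical approach to monotone functions in $\mathbb R^n$," *Math. Z.*, vol. 230, pp. 259–316, 1999.

[19] E. M. Stein and J.-O. Strömberg, "Behavior of maximal functions in $\mathbb R^n$ for large $n$," *Ark. Mat.*, vol. 21, pp. 259–269, 1983.

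[20] L. Ambrosio, E. Bruè, and D. Trevisan, "Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD$(K,\infty)$ spaces," *Adv. Math.*, vol. 339, pp. 426–452, 2018.

[21] L. A. Caffarelli and X. Cabré, *Fully Nonlinear Elliptic Equations*. Providence, RI: AMS, 1995.

[22] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optim. Lett.*, vol. 15, pp. 405–418, 2021.

[23] H. Lu and J. Yang, "Restarted Halpern PDHG for linear programming," arXiv:2407.16144, 2024.

[24] U. Krengel, *Ergodic Theorems*. Berlin, Germany: de Gruyter, 1985.

[25] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, rev. ed. Boca Raton, FL: CRC Press, 2015.

[26] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Cham, Switzerland: Springer, 2017.

[27] B. He and X. Yuan, "Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective," *SIAM J. Imaging Sci.*, vol. 5, no. 1, pp. 119–149, 2012.

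[28] H. Fu, M. K. Ng, M. Nikolova, and J. L. Barlow, "Efficient minimization methods of mixed $\ell_2$-$\ell_1$ and $\ell_1$-$\ell_1$ norms for image restoration," *SIAM J. Sci. Comput.*, vol. 27, no. 6, pp. 1881–1902, 2006.
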